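# Stochastic Conjugate Directions: The Optimal Gradient Complexity of Quadratic Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient method minimizes a sum of $n$ convex quadratics on $\mathbb R^d$ with about $nd$ component gradients, whatever the condition number. We give a stochastic conjugate direction method that reaches relative error $\varepsilon$ with $\tilde O(n+d)+O(n\log(1/\varepsilon))$ component gradients. The hidden factors are logarithmic in $nd$, and the condition number does not enter at all. The guarantee also holds with linear constraints and a known convex regularizer. We then determine the best error that any randomized method can guarantee with $N$ component gradients. For $N$ sufficiently above $n+d$ and below $nd$, it is

$$(d/N)^{(1+o(1))N/n}.$$

The complexity returns to order $nd$ if the method is deterministic, if the exact solution is required, or if the components may be nonconvex.

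## 1 Introduction

Our starting point is the linearly constrained convex program

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,\qquad \theta_1(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where $x\in\mathbb R^d$. The regularizer and the constraints are known. The losses $f_i$ are accessed one gradient at a time.

Splitting methods for (1), such as the strictly contractive Peaceman-Rachford method (SCPRSM) of He et al. [12], use all $n$ losses in each update of $x$. Ma, Ma, Na and Peng [15] replaced this update by stochastic steps. One of their methods uses variance reduced gradients [14]. The other, SCG-PRSM, uses stochastic conjugate gradient (CG) steps. It is motivated by the finite termination of CG and is supported by experiments.

This raises a basic question. On quadratics, finite termination bounds the cost of CG by about $nd$ component gradients, independently of the condition number $\kappa$. Variance reduction turns the cost $n\kappa$ of gradient descent into $n+\kappa$. Can sampling likewise turn $nd$ into $n+d$?

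Earlier results leave this open. Accelerated variance reduction costs $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ [1]. The corresponding lower bounds restrict the algorithm or require large dimension [2, 21]. Incremental quasi-Newton methods [16] are locally superlinear, but they learn $n$ separate Hessians. Dong et al. [9] remove the condition number at cost $\tilde O(\sum_i d_i)$ when $f_i$ depends on $d_i$ known coordinates, which is again $nd$ for dense losses. For $n=1$, Braverman et al. [3] and Dereziński et al. [8] prove lower bounds against randomized methods that match the classical CG bounds. To our knowledge, no condition-free bound below order $d^2$ was known when $n=d$.

We answer the question for convex quadratic losses of arbitrary rank. High rank arises when a component represents a block of data, a machine, or one experiment in an inverse problem. The results are as follows.

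1. Randomly truncated conjugate directions (RT-CD) approximate the full Hessian spectrally with $\tilde O(n+d)$ component gradients (Theorem 1). Problem (1) is then solved in $O(\log(1/\varepsilon))$ further passes.

2. With a budget of $N$ gradients, the method attains error $(d/N)^{(1+o(1))N/n}$. A lower bound for all randomized methods shows that this is optimal, including the constant in the exponent (Theorems 2–4).

3. Randomization, inexactness and convexity of the individual losses are each necessary for improving on the order $nd$ (Theorem 5).

## 2 Background

This section recalls the techniques we build on and fixes the oracle model.

### 2.1 Related Algorithms

For $R\succeq0$ and $v^TRv>0$, a conjugate direction step [13] can be written as

$$R^+=R-\frac{Rvv^TR}{v^TRv}.\tag{2}$$

It satisfies $0\preceq R^+\preceq R$ and $R^+v=0$, and it lowers the rank by one. Hence at most $d$ steps exhaust the matrix. Stopping early gives a Nyström approximation, which Frangella et al. [10] use as a preconditioner.

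Sums of positive semidefinite matrices have sparse spectral approximations [7]. Leverage scores for sampling them can be estimated from a uniform subsample [4] or online [5]. We borrow the exchangeability argument of [4] and the martingale viewpoint of [5]. Sketching is efficient when rows of a factor of each matrix are available, as in Ghadiri et al. [11]. Gradients do not provide such rows. Keeping about $d$ whole components and reading each one costs about $d^2$ gradients.

We therefore sample how far to carry (2) on each component. Removing bias by random truncation is a known device, as in Rhee and Glynn [19], and Potapczynski et al. [18] apply it to CG. Our outer iteration is the iterative Hessian sketch of Pilanci and Wainwright [17], with one fixed approximation. Our lower bounds use the conditional Wishart structure exploited in [3].

### 2.2 Notations

The losses are

$$f_i(x)=\tfrac12x^TQ_ix-h_i^Tx,\qquad Q_i\succeq0,\qquad Q=\sum_iQ_i\succ0.$$

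A *call* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *product* $Q_iv=\nabla f_i(v)-\nabla f_i(0)$ costs at most two calls. We count calls and assume exact real arithmetic.

We put $L=\log(3nd)$ and $\|x\|_H^2=x^THx$. The orthogonal projector onto $V$ is $P_V$. The letters $c,C$ denote positive absolute constants.

Let $\mathcal E(N)$ be the infimum of all $\varepsilon$ for which some randomized method, using at most $N$ calls, returns $\hat x$ with

$$\theta_1(\hat x)-\min\theta_1\le\varepsilon\,\bigl(\theta_1(0)-\min\theta_1\bigr)$$

with probability at least $2/3$ on every instance of size $(n,d)$. These minima are over $\mathbb R^d$. No restriction is placed on the query points, memory or computation of the method.

## 3 Stochastic Conjugate Directions

The method first builds a model of $Q$ and then uses it to solve (1).

### 3.1 Randomly Truncated Conjugate Directions (RT-CD)

Let $H\succ0$ be the current model. The following routine applies (2) until the residual is small relative to $H$. A residual is stored as $Q_i$ minus an explicit matrix, so multiplying by it costs one product.

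**Deflate$(R,H,t)$.** Repeat the following *trial*. Draw $g\sim\mathcal N(0,H^{-1})$ and compute $v=(H^{-1}R)^mg$. If $v^TRv\le\frac t2\,v^THv$, return $R$. Otherwise update $R$ by (2).

A trial costs $m+1$ products. After each deflation, RT-CD either discards the residual or doubles its weight, with equal probability. Its parameters are

$$J=\lceil\log_2(2nd)\rceil,\qquad \tau=\frac{\delta^2}{3J\log(200nd)},\qquad m=\bigl\lceil\log_2\bigl(100n(d+J)\sqrt d\bigr)\bigr\rceil.$$

**Algorithm 1** RT-CD

Input $M\succ0$ and $\delta\in(0,1/2]$. Set $H=M$. For each $i$, in uniformly random order:

1. Draw $T\in\{0,\dots,J\}$ with $\Pr(T\ge j)=2^{-j}$.
2. Set $R_0=Q_i$. For $j=1,\dots,\min(T+1,J)$, compute $R_j=\mathrm{Deflate}(R_{j-1},H,\tau2^{-j})$.
3. If $T=J$, read $Q_i$ with $d$ products and set $R_{J+1}=0$.
4. Add to $H$ the explicit positive semidefinite matrix $X=\sum_{j=0}^T2^j(R_j-R_{j+1})$.

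Return $H$.

### 3.2 Solving the Constrained Problem

Eliminate $y$ from (1) by setting

$$\psi(x)=\min\{\theta_2(y):y\in\mathcal Y,\ By=b-Ax\}\quad(x\in\mathcal X),$$

with value $+\infty$ at infeasible $x$. The objective becomes $\Theta=\theta_1+\psi$.

**Algorithm 2** RT-CD for problem (1)

Input $x_0\in\operatorname{dom}\psi$ and $\delta\in(0,1/4]$.

1. Set $M_0=0$. For each $i$, repeatedly draw a standard Gaussian $v\in\ker M_0$ and compute $Q_iv$. If $Q_iv=0$, move to the next component. Otherwise add $Q_ivv^TQ_i/(v^TQ_iv)$ to $M_0$.
2. Obtain $H$ from Algorithm 1 with accuracy $\delta/3$ and $M=\delta M_0/(3d)$.
3. For $k=0,1,\dots$, compute $\nabla\theta_1(x_k)$ with $n$ calls and set

$$x_{k+1}=\arg\min_x\ \langle\nabla\theta_1(x_k),x\rangle+\tfrac12\|x-x_k\|_H^2+\psi(x).\tag{3}$$

Problem (3) has the form (1) with an explicit quadratic loss. Solving it, for example by batch SCPRSM, requires no calls. We analyze exact solutions of (3).

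## 4 Convergence Analysis

We show that Algorithm 2 gains a factor $\tilde O(d/N)$ per pass when its budget is $N$. We state the lemmas first and then the theorems. Complete proofs are in the Supplement.

**Assumptions.** The losses are as in Section 2.2. The function $\psi$ is proper, closed and convex, and its defining minimum is attained on its domain. We write $\Theta^*=\min\Theta$.

Call a trial *accurate* if $R=0$, or if $v\ne0$ and $v^TRv/v^THv\ge\frac12\lambda_{\max}(H^{-1}R)$. For the analysis, we generate all of $R_1,\dots,R_J$ independently of $T$, although the algorithm computes only those it needs.

**Lemma 1.** *Each trial is accurate with conditional probability at least $1-2^{-m}\sqrt d$. If all trials leading to $R_j$ are accurate, then $R_j\preceq\tau2^{-j}H$. In that case, the number of updates (2) leading from $Q_i$ to $R_j$ is at most twice the number of eigenvalues of $H^{-1}Q_i$ that are at least $\tau2^{-j}/32$.*

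This count ignores how large those eigenvalues are, which keeps the condition number out of the bound.

**Lemma 2.** *Condition on $H$ and on the trials for component $i$, and suppose they are all accurate. Then $\mathbb EX=Q_i$. For every fixed $S\succeq H/2$, the matrix $Y=S^{-1/2}(X-Q_i)S^{-1/2}$ satisfies*

$$\|Y\|\le\tau J,\qquad \mathbb EY^2\preceq\tau J\,S^{-1/2}Q_iS^{-1/2}.$$

*The expected number of products is at most*

$$1+(m+1)\Bigl(2+\frac{512}{\tau}\operatorname{tr}\bigl[Q_i(H+Q_i)^{-1}\bigr]\Bigr).$$

**Lemma 3.** *If $(1-\delta)Q\preceq H\preceq(1+\delta)Q$ and $\delta\le1/4$, then (3) satisfies*

$$\Theta(x_{k+1})-\Theta^*\le2\delta^2\bigl(\Theta(x_k)-\Theta^*\bigr).$$

In random order, the trace in Lemma 2 has expectation $O(d/t)$ at the $t$-th component, as long as the model is accurate. Summing over $t$ gives the first theorem.

**Theorem 1.** *Let $d_M=\operatorname{tr}[Q(Q+M)^{-1}]\le d$. With probability at least $0.9$, Algorithm 1 uses at most $C(nL+d_ML^4/\delta^2)$ calls and returns $H$ with*

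$$(1-\delta)(Q+M)\preceq H\preceq(1+\delta)(Q+M).$$

*With probability at least $0.9$, Steps 1–2 of Algorithm 2 use at most $C(nL+dL^4/\delta^2)$ calls and give $(1-\delta)Q\preceq H\preceq(1+\delta)Q$.*

**Theorem 2.** *Each of the following holds with probability at least $0.9$.*

*(a) For $\varepsilon\le1/2$, Algorithm 2 with $\delta=1/4$ reduces the objective gap of (1) by the factor $\varepsilon$ using*

$$O\bigl(nL+dL^4+n\log(1/\varepsilon)\bigr)\ \text{calls}.$$

*(b) If $\eta\in(0,1/4]$ and $\eta N\ge C(nL+dL^4)$, then for a suitable $\delta$ it finds, within $N$ calls, a point $\hat x$ with*

$$\Theta(\hat x)-\Theta^*\le\Bigl(\frac{CdL^4}{\eta N}\Bigr)^{(1-2\eta)N/n}\bigl(\Theta(x_0)-\Theta^*\bigr).$$

Theorem 1 uses only products with the $Q_i$. It therefore also applies to the Newton system of a convex finite sum with component Hessian-vector products. For the $x$-subproblem of semi-proximal SCPRSM, one can take $M$ to be the known penalty and proximal matrix, when that matrix is positive definite. The effective dimension $d_M$ then replaces $d$.

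## 5 Lower Bounds

Once $N>d$, the queries can span $\mathbb R^d$, so the solution cannot be hidden outside their span. We instead follow its distance from the span $V_i$ of the queries made to each separate component. The first lemma is the multi-component form of an observation in [3].

**Lemma 4.** *Let $G_i$ be independent $r\times d$ matrices with independent $\mathcal N(0,\sigma^2)$ entries. Suppose a deterministic method makes a fixed number of adaptive products with the matrices $G_i^TG_i$. Given the transcript, these matrices are distributed as $K_i+Z_i^TZ_i$. Here $K_i\succeq0$ is known, and the $Z_i$ are independent, with $(r-\dim V_i)_+$ independent rows of law $\mathcal N(0,\sigma^2P_{V_i^\perp})$.*

**Lemma 5.** *Let $d\ge8q\ge8$. Fix a matrix $K$, a vector $h$, and subspaces $W$ and $V_i$ $(i\in\mathcal I)$ of dimension at most $q$. Let the $Z_i$ be independent, each with at least $16q$ independent rows of law $\mathcal N(0,\sigma^2P_{V_i^\perp})$. With probability at least $1-|\mathcal I|e^{-q/2}-2e^{-d}$, all $w\in W$ satisfy*

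$$\Bigl\|\Bigl(K+\sum_{i\in\mathcal I}Z_i^TZ_i\Bigr)w-h\Bigr\|^2\ge c\,\sigma^4dq\sum_{i\in\mathcal I}\operatorname{dist}(w,V_i)^2.$$

**Lemma 6.** *Let $G$ be a standard Gaussian $(d+1)\times d$ matrix. A method making at most $d/101-1$ calls to $\frac12\|Gx\|^2-e_1^Tx$ halves the gap at $0$ with probability at most $0.2$. Moreover, $\mathcal E(N)>1/2$ whenever $N\le c(n+d)$.*

A block of slightly fewer than $n$ calls misses some components. By Lemma 5, their unobserved parts limit how fast any of the spans can approach the solution. Iterating gives the lower bound.

**Theorem 3.** *Let $\eta\in(0,1/4]$ and $\max(d,4nL)\le N\le\eta nd/16$. Then*

$$\mathcal E(N)\ge\Bigl(\frac{c\,\eta^2d}{N}\Bigr)^{\frac{N}{(1-3\eta)n}+1}.$$

Together with Theorem 2, this yields our main result.

**Theorem 4.** *(a) If $N/(nL)\to\infty$, $\log(N/d)/\log L\to\infty$ and $N/(nd)\to0$, then*

$$\mathcal E(N)=\Bigl(\frac dN\Bigr)^{(1+o(1))N/n}.$$

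*(b) For all $n,d\ge1$ and $0<\varepsilon\le1/2$, the randomized complexity of reaching relative error $\varepsilon$ is*

$$\min\{nd,\ d+n\log(1/\varepsilon)\}$$

*up to a factor $O(L^4)$ in either direction.*

The last theorem identifies what makes the improvement over CG possible.

**Theorem 5.** *(a) No deterministic method with at most $nd/8$ calls guarantees any fixed relative error less than $1$.*

*(b) There is a random instance on which every method with fewer than $nd$ calls returns the exact minimizer with probability zero.*

*(c) Let $d\ge C$, and allow arbitrary symmetric $Q_i$ with $Q\succ0$. Then halving the gap with probability $2/3$ requires $cnd$ calls.*

For example, take $n=d\to\infty$ and $N=\lfloor d^{3/2}\rfloor$. Deterministic methods guarantee no progress. The optimal randomized error is $\exp(-(\frac12+o(1))\sqrt d\log d)$.

## 6 Conclusion and future work

Sampling cannot improve the order of the finite termination bound of CG. For approximate solutions, it reduces the cost from $nd$ to nearly $n+d$, and the optimal rate beyond that point is $(d/N)^{(1+o(1))N/n}$.

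These results concern oracle calls on quadratic losses. Algorithm 1 stores $O(d^2)$ numbers besides the visiting order. With an updated Cholesky factor, it uses $O(d^2)$ arithmetic operations per call. The exact logarithmic factors at constant accuracy, the effect of smaller memory, and stability in finite precision remain open.

## Supplement

We use two published inequalities.

**Matrix Freedman inequality [20].** Let $Y_s$ be symmetric $d\times d$ martingale differences. If $\|Y_s\|\le a$ and $\|\sum_s\mathbb E[Y_s^2\mid\text{past}]\|\le v$ almost surely, then

$$\Pr\Bigl(\Bigl\|\sum_sY_s\Bigr\|\ge\delta\Bigr)\le2d\exp\Bigl(-\frac{\delta^2}{2v+2a\delta/3}\Bigr).$$

**Gaussian singular values [6].** For a standard Gaussian $r\times k$ matrix with $r\ge k$, each of the bounds $s_{\min}\ge\sqrt r-\sqrt k-t$ and $s_{\max}\le\sqrt r+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$.

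### A Proofs for Section 4

**Proof of Lemma 1.** Change coordinates so that $H=I$. For the probability bound, we may suppose $\|R\|=1$ and work in an eigenbasis with $\lambda_1=1$. Then

$$v^TRv-\tfrac12\|v\|^2=\sum_l(\lambda_l-\tfrac12)\lambda_l^{2m}g_l^2\ge\tfrac12\bigl(g_1^2-4^{-m}\|g\|^2\bigr).$$

Failure therefore requires $|g_1|/\|g\|\le2^{-m}$. For a uniform point on the sphere, this has probability at most $2^{-m}\sqrt d$.

Now assume that all trials are accurate, and put $t=\tau2^{-j}$. The stopping test gives $\|R_j\|\le t$.

Suppose $k\ge1$ updates lead from $Q_i$ to $R_j$. In update $l$, with current residual $R$, normalize $v_l$ to unit length and put

$$\rho_l=v_l^TRv_l>t/2,\qquad u_l=Rv_l/\sqrt{\rho_l}.$$

Then $\langle u_l,v_l\rangle=\sqrt{\rho_l}$ and $\rho_l\le\|u_l\|^2\le\|R\|\le2\rho_l$. Every later residual annihilates $v_l$, so every later $u_{l'}$ is orthogonal to $v_l$. Hence $\hat u_l=u_l/\|u_l\|$ has distance at least $2^{-1/2}$ from the span of the later vectors. The Gram matrix of $\hat u_1,\dots,\hat u_k$ thus has trace $k$ and determinant at least $2^{-k}$.

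If $p>k/2$ of its eigenvalues were below $1/16$, the arithmetic-geometric mean inequality would bound the product of the others by $e^p$. The determinant would be at most $(e/16)^p<2^{-k}$, a contradiction. So at least $k/2$ eigenvalues are at least $1/16$. Since

$$Q_i\succeq\sum_lu_lu_l^T\succeq\frac t2\sum_l\hat u_l\hat u_l^T,$$

at least $k/2$ eigenvalues of $Q_i$ are at least $t/32$. ∎

**Proof of Lemma 2.** Summation by parts gives

$$X-Q_i=\sum_{j=1}^J\xi_jR_j,\qquad \xi_j=2^j\mathbf 1_{T\ge j}-2^{j-1}\mathbf 1_{T\ge j-1}.$$

The sequence $2^j\mathbf 1_{T\ge j}$, $0\le j\le J$, is a martingale. Thus the $\xi_j$ are centered and uncorrelated, with $|\xi_j|\le2^{j-1}$ and $\mathbb E\xi_j^2=2^{j-1}$. In particular $\mathbb EX=Q_i$.

Put $\tilde R_j=S^{-1/2}R_jS^{-1/2}$. Lemma 1 gives $0\preceq\tilde R_j\preceq\tau2^{1-j}I$. Therefore $\|Y\|\le\tau J$ and

$$\mathbb EY^2=\sum_j2^{j-1}\tilde R_j^2\preceq\tau\sum_j\tilde R_j\preceq\tau J\,S^{-1/2}Q_iS^{-1/2}.$$

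The residual $R_j$ is computed with probability $2^{1-j}$. Let $\lambda$ range over the eigenvalues of $H^{-1}Q_i$. By Lemma 1, the expected number of trials is at most

$$\sum_{j\ge1}2^{1-j}\Bigl(1+2\,\#\{\lambda\ge\tau2^{-j}/32\}\Bigr)\le2+4\sum_\lambda\min\Bigl(1,\frac{64\lambda}\tau\Bigr)\le2+\frac{512}\tau\sum_\lambda\frac\lambda{1+\lambda}.$$

The last sum is $\operatorname{tr}[Q_i(H+Q_i)^{-1}]$. Step 3 adds $d2^{-J}\le1$ products in expectation. ∎

**Proof of Lemma 3.** Put $\Delta=x_{k+1}-x_k$. Optimality in (3) gives $p=(Q-H)\Delta\in\partial\Theta(x_{k+1})$, and $\|p\|_{Q^{-1}}\le\delta\|\Delta\|_Q$. For all $z$,

$$\Theta(z)\ge\Theta(x_{k+1})+\langle p,z-x_{k+1}\rangle+\tfrac12\|z-x_{k+1}\|_Q^2.$$

Minimizing over $z$ gives $\Theta(x_{k+1})-\Theta^*\le\frac12\delta^2\|\Delta\|_Q^2$. Taking $z=x_k$ gives

$$\Theta(x_k)-\Theta^*\ge(\tfrac12-\delta)\|\Delta\|_Q^2\ge\tfrac14\|\Delta\|_Q^2.$$

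The two bounds together prove the claim. ∎

**Proof of Theorem 1.** Let $\pi$ be the visiting order. Let $X_t$ be the $t$-th increment and $H_t$ the model after it. Put $S_t=M+\sum_{s\le t}Q_{\pi(s)}$.

Let $E_t$ be the event that all trials for the $t$-th component are accurate. Each update lowers the rank, so there are at most $d+J$ such trials. By Lemma 1, all the $E_t$ hold with probability at least $0.99$. Let $\Gamma_t$ be the event

$$(1-\delta)S_t\preceq H_t\preceq(1+\delta)S_t.$$

The event $\Gamma_0$ always holds.

*Accuracy.* Condition on $\pi$ and fix $t$. For $s\le t$, put

$$Y_s=\mathbf 1_{\Gamma_{s-1}\cap E_s}\,S_t^{-1/2}(X_s-Q_{\pi(s)})S_t^{-1/2}.$$

On $\Gamma_{s-1}$ we have $H_{s-1}\preceq2S_t$. The event $E_s$ does not depend on the truncation level at step $s$. By Lemma 2, the $Y_s$ are martingale differences of norm at most $\tau J$, and their conditional variances sum to at most $\tau JI$. Freedman's inequality gives

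$$\Pr\Bigl(\Bigl\|\sum_{s\le t}Y_s\Bigr\|\ge\delta\Bigr)\le2d\exp\Bigl(-\frac{\delta^2}{3\tau J}\Bigr)=\frac1{100n}.$$

With probability at least $0.98$, none of these $n$ deviations occurs and all $E_t$ hold. Induction on $t$ then shows that all $\Gamma_t$ hold.

*Cost.* On $\Gamma_{t-1}$ we have $H_{t-1}+Q_{\pi(t)}\succeq S_t/2$. Given the set $\{\pi(1),\dots,\pi(t)\}$, the index $\pi(t)$ is uniform in it. Since $S_t\preceq Q+M$,

$$\mathbb E\operatorname{tr}(Q_{\pi(t)}S_t^{-1})=\frac1t\,\mathbb E\operatorname{tr}(I-MS_t^{-1})\le\frac{d_M}t.$$

Count the products at step $t$ only when $\Gamma_{t-1}\cap E_t$ holds. By Lemma 2, this total has expectation

$$O\bigl(m(n+d_ML/\tau)\bigr)=O(nL+d_ML^4/\delta^2).$$

It exceeds $20$ times its expectation with probability at most $0.05$. On the event of probability $0.98$ above, it equals the actual number of products. This proves the first assertion.

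*Initialization.* Each update in Step 1 of Algorithm 2 strictly shrinks $\ker M_0$, so that step uses at most $n+d$ products. Almost surely, it leaves component $i$ only when $\ker M_0\subseteq\ker Q_i$. Thus $M_0\succ0$ at the end.

Each of the at most $d$ added terms is $\preceq Q$, so $M\preceq\delta Q/3$. The first assertion now gives

$$(1-\delta/3)Q\preceq H\preceq(1+\delta/3)^2Q\preceq(1+\delta)Q.\qquad∎$$

**Proof of Theorem 2.** Part (a) follows from Theorem 1 and Lemma 3.

For (b), let $C_1\ge1$ be the constant in Theorem 1. Take $C=32C_1$ and $\delta^2=2C_1dL^4/(\eta N)$. Then $\delta\le1/4$. With probability at least $0.9$, Steps 1–2 succeed within $\eta N$ calls. The remaining budget allows

$$\lfloor(1-\eta)N/n\rfloor\ge(1-2\eta)N/n$$

iterations of (3), and Lemma 3 applies to each. If the initial budget is exceeded, we stop and return $x_0$. ∎

### B Proofs for Section 5

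Against a random instance, we condition on the internal randomness of the method and treat it as deterministic. In the Gaussian instances below the linear terms are known, so a call is equivalent to a product. We write $x^*$ for the minimizer of $\theta_1$.

**Proof of Lemma 4.** Use induction on the number of products. If $Z_i$ has no rows, or if the query lies in $V_i$, the answer is already known. Otherwise we may take the query to be a unit vector $v\perp V_i$.

The vector $Z_iv$ is independent of the restriction of $Z_i$ to $v^\perp$. Rotate the rows, using only $Z_iv$, so that $Z_iv=\sqrt s\,e_1$. The first row becomes

$$z=\sqrt s\,v+\sigma g,\qquad s\sim\sigma^2\chi^2_{r-\dim V_i},\quad g\sim\mathcal N(0,P_{(V_i+\mathbb Rv)^\perp}),\tag{4}$$

where $s$ and $g$ are independent. The other rows are independent of $z$ and of each other, with law $\mathcal N(0,\sigma^2P_{(V_i+\mathbb Rv)^\perp})$. The new information is $Z_i^TZ_iv=\sqrt s\,z$, which is equivalent to knowing $z$. Add $zz^T$ to $K_i$ and delete the first row. ∎

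**Proof of Lemma 5.** Let $U_i=P_{V_i^\perp}W$, and let $\Pi_i$ project onto $(V_i+W)^\perp$. Then $Z_i=Z_iP_{U_i}+Z_i\Pi_i$, and the two terms are independent. By the singular value bound, except with probability $|\mathcal I|e^{-q/2}$,

$$\|Z_iw\|\ge2\sigma\sqrt q\,\operatorname{dist}(w,V_i)\qquad(w\in W,\ i\in\mathcal I).\tag{5}$$

Condition on all the $Z_iP_{U_i}$. For $\omega=(w,t)\in W\times\mathbb R$, write

$$\Bigl(K+\sum_iZ_i^TZ_i\Bigr)w-th=\Phi\omega+Y\omega,\qquad Y\omega=\sum_i(Z_i\Pi_i)^TZ_iw.$$

Here $\Phi$ is a fixed linear map and $Y$ is a centered Gaussian linear map. Define the seminorm $s$ by $s(\omega)^2=\sigma^2\sum_i\|Z_iw\|^2$. The map $Y$ vanishes on its kernel.

Suppose $s(\omega)=1$. The covariance $\sigma^2\sum_i\|Z_iw\|^2\Pi_i$ of $Y\omega$ is at most $I$, and its trace is at least $d-2q\ge3d/4$. So at least $d/2$ of its eigenvalues are at least $1/2$. Gaussian concentration, and a bound on the density in those directions, give

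$$\Pr(\|Y\omega\|>3\sqrt d)\le e^{-2d},\qquad \Pr(\|(\Phi+Y)\omega\|\le a\sqrt d)\le(4a)^{d/2}\quad(a\le1/4).\tag{6}$$

The unit sphere of $s$ has a $1/2$-net of size at most $5^q$. By the first bound in (6), except with probability $e^{-d}$,

$$\|Y\omega\|\le6\sqrt d\,s(\omega)\quad\text{for all }\omega.\tag{7}$$

Consider the set $\mathcal S=\{\omega:s(\omega)=1,\ \|\Phi\omega\|\le7\sqrt d\}$. In the seminorm $\max\{s(\omega),\|\Phi\omega\|/(7\sqrt d)\}$, it contains an $a$-net of size at most $(3/a)^{q+1}\le(3/a)^{d/4}$. For a sufficiently small absolute constant $a$,

$$(3/a)^{d/4}(56a)^{d/2}\le e^{-d}.$$

Thus, except with probability $e^{-d}$, all net points satisfy $\|(\Phi+Y)\omega\|\ge14a\sqrt d$.

Under (7), the map $\Phi+Y$ is $13\sqrt d$-Lipschitz in this seminorm. Hence $\|(\Phi+Y)\omega\|\ge a\sqrt d$ on $\mathcal S$. If $s(\omega)=1$ and $\omega\notin\mathcal S$, then (7) gives $\|(\Phi+Y)\omega\|\ge\sqrt d$ directly. By homogeneity,

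$$\|(\Phi+Y)\omega\|\ge a\sqrt d\,s(\omega)\quad\text{for all }\omega.$$

Set $t=1$ and use (5). ∎

**Proof of Lemma 6.** Put $Q=G^TG$ and $\theta_1(x)=\frac12x^TQx-e_1^Tx$. Append the output as a last query. By orthogonalizing and replacing redundant queries, we may assume that there are $k\le d/101$ orthonormal queries.

Let $x_j$ minimize $\theta_1$ on the span of the first $j$ queries. Put $a_j=-2\theta_1(x_j)$ and $\rho_j=e_1-Qx_j$. The known matrix in Lemma 4 has rank $j$ and is positive definite on this span. Hence the corresponding Schur complement of $Q$ is $Z^TZ$. For the next query $v$, block elimination and (4) give

$$a_{j+1}=a_j+\frac{\langle\rho_j,v\rangle^2}s,\qquad \rho_{j+1}=\rho_j-\langle\rho_j,v\rangle\Bigl(v+\frac g{\sqrt s}\Bigr).$$

Here $\mathbb Es^{-1}=1/(d-j-1)$ and $\mathbb E\|g\|^2=d-j-1$. It follows that $\mathbb E\|\rho_j\|^2=1$ for all $j\le k$, and so $\mathbb Ea_k\le k/(d-k)\le0.01$.

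On the other hand, $-2\min\theta_1=(Q^{-1})_{11}$ has the law of $1/\chi_2^2$. It is at least $1/5$ with probability greater than $0.9$. On that event, halving the gap requires $a_k\ge0.1$, which has probability at most $0.1$. This proves the first claim. Adding zero components extends it to every $n$.

For the dependence on $n$, take $f_i=\|x\|^2/(2n)$. Add $\pm e_1^Tx$, with a uniform sign, to one uniformly chosen component. A method with at most $n/10$ calls misses that component with probability at least $0.9$. It then cannot decrease the objective for both signs, so its success probability is at most $0.55$.

The first argument, with $0.51$ in place of $1/2$, also has success probability below $2/3$. The two instances together give $\mathcal E(N)>1/2$ for $N\le c(n+d)$. ∎

**Proof of Theorem 3.** Put $q=\lceil N/(\eta n)\rceil$, $r=17q$ and $\sigma^2=1/(nr)$. The hypotheses imply

$$16L\le q\le\frac{2N}{\eta n}\le\frac d8,\qquad nr\ge d,\qquad \eta n\ge16.$$

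With $G_i$ as in Lemma 4, take

$$f_i(x)=\tfrac12\|G_ix\|^2+\tfrac1n\bigl(\tfrac12\|x\|^2-e_1^Tx\bigr).$$

The singular value bound for the stacked matrix gives $I\preceq Q\preceq10I$, except with probability $e^{-nr/2}$.

We may assume that exactly $N$ calls are made. Divide them into blocks of length $\ell=\lfloor(1-2\eta)n\rfloor\ge(1-3\eta)n$, the last possibly shorter. There are $k^*=\lceil N/\ell\rceil\le q$ blocks.

Let $V_i^k$ be the query span of component $i$ after $k$ blocks. Call a component *light* if it has received at most $q$ calls so far. At any time, at most $N/q\le\eta n$ components are not light. Define

$$D_k=\min\{\operatorname{dist}(x^*,V_i^k):i\text{ is light after block }k\},\qquad D_0=\|x^*\|.$$

Let $\mathcal I_k$ consist of the components that are light after block $k$ and were not called in that block. Then $|\mathcal I_k|\ge\eta n$. For $i\in\mathcal I_k$ we have $V_i^k=V_i^{k-1}$, and hence

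$$\operatorname{dist}(x^*,V_i^k)\ge D_{k-1}.\tag{8}$$

Condition on the transcript after block $k$ and on the Hessians outside $\mathcal I_k$. By Lemma 4, Lemma 5 applies to $Qw-e_1$ with $\mathcal I=\mathcal I_k$. Apply it to $W=V_j^k$ for each light $j$. In the last block, apply it also to $W=\mathbb R\hat x$. All these subspaces are determined by the transcript. The total failure probability, including that of the bound on $Q$, is at most

$$q(n+1)(ne^{-q/2}+2e^{-d})+e^{-nr/2}<0.1.$$

Assume no failure occurs. For any of these subspaces, take $w=P_Wx^*$ and $\Delta=\|w-x^*\|$. This choice is allowed because Lemma 5 holds uniformly in $w$.

We have $\sigma^4dq\,\eta n\ge\eta^2d/(578N)$. Thus, with $\gamma^2=c\eta^2d/N\le1$, Lemma 5 and (8) give

$$10\Delta\ge\|Qw-e_1\|\ge\gamma\,(D_{k-1}-\Delta).$$

Therefore $\Delta\ge\gamma D_{k-1}/11$. In particular $D_k\ge\gamma D_{k-1}/11$ for each $k$, and

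$$\|\hat x-x^*\|\ge(\gamma/11)^{k^*}\|x^*\|.$$

Since $I\preceq Q\preceq10I$, the relative objective error is at least $\frac1{10}(\gamma/11)^{2k^*}$. This holds with probability at least $0.9$. Finally, $k^*\le N/((1-3\eta)n)+1$. ∎

**Proof of Theorem 4.** For (a), fix $\eta$. The hypotheses of Theorems 2(b) and 3 eventually hold. With $\psi=0$ and $x_0=0$, they give

$$1-2\eta-o(1)\le\frac{\log(1/\mathcal E(N))}{(N/n)\log(N/d)}\le\frac1{1-3\eta}+o(1).$$

Let $\eta\to0$.

For the upper bound in (b), use Theorem 2(a), or read all components with $n(d+1)$ calls. For the lower bound, Lemma 6 gives $c(n+d)$. Put

$$N=\lfloor c_1n\min\{d,\log(1/\varepsilon)/L\}\rfloor$$

for a small absolute constant $c_1$. If $N\ge\max(d,4nL)$, Theorem 3 with $\eta=1/4$ gives $\mathcal E(N)\ge(c/n)^{5N/n}>\varepsilon$. Otherwise $n+d\ge cN/L$. In either case the complexity is at least $cL^{-2}\min\{nd,\ d+n\log(1/\varepsilon)\}$. ∎

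**Proof of Theorem 5.**

*(a)* We use a resisting oracle, as is usual for deterministic lower bounds; see [21]. Start with $f_i=\frac1n(\frac12\|x\|^2-e_1^Tx)$. Adding $\frac12\langle z,x\rangle^2$ to $f_i$, with $z\perp V_i$, preserves all earlier answers.

Here call a component light if it has received at most $d/2$ calls. Let $W$ be the intersection of the $V_i$ over the light components. The least-called component is light, so $\dim W\le d/8$.

Fix $\Lambda>0$. We maintain three properties:

- Exactly $\dim W$ vectors $z$ have been added.
- The current Hessian satisfies $x^TQx>\Lambda\|x\|^2$ on $W\setminus\{0\}$.
- Some $y$ with $\|y-e_1\|<1/2$ is orthogonal to all added vectors.

Initially $W=\{0\}$ and $y=e_1$. Suppose a call to component $i$ would enlarge $W$ to $W'$, either by enlarging its span or by ending its light status. With $V_i$ denoting the span before the call, we have $W=W'\cap V_i$.

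Choose a basis $(u_l)$ of $P_{V_i^\perp}W'$. It has $\dim W'-\dim W$ elements, and their common orthogonal complement within $W'$ is $W$. By compactness, for large $t$,

$$x^TQx+t^2\sum_l\langle u_l,x\rangle^2>\Lambda\|x\|^2\quad\text{on }W'\setminus\{0\}.$$

For each $l$ in turn, choose a unit vector $p$ orthogonal to $V_i$, $W'$, $y$ and all earlier added vectors. These span at most $3d/4$ dimensions, so $p$ exists. Add $z=tu_l+t'p$ to component $i$, and replace $y$ by $y-(t/t')\langle u_l,y\rangle p$. For sufficiently large values of $t'$, the three properties hold for $W'$ after these additions. Then answer the call.

At the end, $\min\theta_1\le\theta_1(y)\le-3/8$. If $\hat x\in W$, then $\theta_1(\hat x)\ge-1/(2\Lambda)$, so the relative error is at least $1-4/(3\Lambda)$.

If $\hat x\notin W$, then $\hat x\notin V_i$ for some $i$. Adding a large multiple of $P_{V_i^\perp}\hat x$ as a final $z$ makes $\theta_1(\hat x)\ge\theta_1(0)$. Since $\Lambda$ is arbitrary, (a) follows.

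*(b)* Take $Q_i=G_i^TG_i$ with $r=d+1$, and $h_i=e_1/n$. Fix $i$ and reveal all other components. Let $x_V$ minimize $\theta_1$ on $V=V_i$. Then $\rho=e_1-Qx_V\in V^\perp$ is known, and initially $\rho\ne0$.

Let $S$ be the Schur complement of $Q$ on $V^\perp$. Block elimination gives $P_{V^\perp}x^*=S^{-1}\rho$. By Lemma 4, $S$ is a known matrix plus a nonsingular Wishart matrix, so it has a conditional density. If $\rho\ne0$, the map $S\mapsto S^{-1}\rho$ has surjective derivative. Thus $P_{V^\perp}x^*$ has a conditional density on $V^\perp$.

Consequently, while $\rho\ne0$, any output is almost surely different from $x^*$. If also $\dim V\le d-2$, the next query almost surely leaves $x^*$ outside the enlarged span, so $\rho$ remains nonzero. Exact success therefore requires at least $d$ calls to component $i$, almost surely. This holds for every $i$.

*(c)* We use a standard symmetrization argument. Let $Q=G^TG$ be as in Lemma 6. Let $(W_1,\dots,W_n)$ be a standard Gaussian in the space of tuples of symmetric matrices with sum zero. Choose $j$ uniformly, and set

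$$Q_i=tW_i+\mathbf 1_{i=j}Q,\qquad h_i=e_1/n.$$

Compare this instance with $Q_i=tW_i+Q/n$. The shift between them has sum zero and does not grow with $t$. Hence the two joint laws of $(j,Q_1,\dots,Q_n)$ have total variation distance tending to zero as $t\to\infty$.

In the second law, $j$ is independent of the instance. Thus, in the first, a method with $N$ calls makes more than $10N/n$ calls to component $j$ with probability at most $0.1+o(1)$.

All other calls can be simulated without access to $Q$. A method that halves the gap with probability $2/3$ therefore yields a single-matrix method with at most $10N/n$ calls and success probability above $1/2$. Lemma 6 forces $10N/n>d/101-1$. ∎
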